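# Testing Additivity against Unobserved Heterogeneity: Minimax Rates for Mixtures of Generalized Additive Models

Claude

*Autonomous unpublished manuscript*

## Summary

A generalized additive model can fail because variables have been omitted or because the link is wrong. We find the optimal rates for detecting such failures and for estimating the regression function in their presence. The response is bounded and there are $d\ge2$ covariates. An additive model holds conditionally on an unobserved variable of arbitrary dimension, whose law given the covariates factorizes over them up to normalization. The components have smoothness $\beta>1$, the link has smoothness $\gamma\ge1$, and all may depend on the unobserved variable. Let
$$\sigma=\min\Big\{\beta,\ \frac12+\frac{2\gamma-1}{2d}\Big\},\qquad \tau=\min\Big\{\beta,\ \frac14+\frac{4\gamma-1-1/\beta}{4d}\Big\}.$$
The minimax $L_2$ rate of estimation is $n^{-\sigma/(2\sigma+1)}$. Suppose also that the design density is bounded above and below and that the regression function stays away from the ends of its range. Then the minimax rate for testing additivity with a given smooth link is $n^{-2\tau/(4\tau+1)}$, up to a logarithmic factor. Both exponents exceed $1/4$ in every fixed dimension. The quadratic forms behind kernel tests cannot improve on $n^{-2\gamma/(4\gamma+d)}$.

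*Some key words:* Curse of dimensionality; Generalized additive models; Metric entropy; Minimax testing; Mixtures; Unobserved heterogeneity.

*JEL Classification Number:* C12, C14.

## 1 Introduction

As McFadden and Train (2000) showed, a population of logit decision makers can behave very differently from any one of them. The same difficulty affects nonparametric models. Let $m(x)=E(Y\mid X=x)$, where $X$ has dimension $d$. The generalized additive model with known link $G$ is
$$G\{m(x)\}=\sum_{j=1}^d m_j(x_j).\tag{1}$$
Stone (1986) showed that it can be estimated at the one-dimensional rate. Gozalo and Linton (1997) gave two specific reasons for testing it: it does not survive the omission of a variable, and it does not survive a change of link. They also suggested that testing need not suffer from the curse of dimensionality.

Against general alternatives of smoothness $s$, the curse does apply. The optimal separation rate is $n^{-2s/(4s+d)}$; see Ingster (1993) for simple hypotheses, Guerre and Lavergne (2002) for parametric ones, and Abramovich, De Feis and Sapatinas (2009) for additivity. The two reasons for testing, however, point to a more specific alternative,
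$$E(Y\mid X=x,W=w)=F_w\Big\{\sum_{j=1}^d f_j(x_j,w)\Big\},\tag{2}$$
where $W$ is unobserved. Each type $w$ has its own components and its own link, and there may be infinitely many types. Averaging over $W$ produces interactions of every order. We ask how small a violation of (1) can be detected under (2), and how much of Stone's dimensionality reduction remains.

Earlier work treats estimation in special cases. For one type with an unknown link, one-dimensional rates were obtained by Horowitz and Mammen (2007). A fixed number of types is covered, up to logarithms, by Schmidt-Hieber (2020) and Liu, Chatzi and Lai (2025), but their bounds grow with that number. Very smooth links lead to tensor product classes, where the rate is one-dimensional up to logarithms (Lin, 2000). For infinitely many types with *linear* components, (2) is a shallow neural network. The second expression in $\sigma$ is known in that setting from Petrushev (1998), Parhi and Nowak (2023) and Siegel and Xu (2024), whose arguments use the finite dimension of the family of indices. For infinite-dimensional families, general bounds on convex hulls (Carl, Kyrezi and Pajor, 1999) give only the rate $n^{-1/4}$, up to logarithms. We know of no earlier minimax testing rate against these infinite mixtures.

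We determine both rates for $\beta$-smooth components and $\gamma$-smooth links, with $\beta>1$ and $\gamma\ge1$, under the boundedness and dependence conditions stated below. The smoothness of the link decides whether dimension matters. When it does, the exponents still stay above $1/4$, which gives a precise form to the suggestion of Gozalo and Linton. Kernel-type quadratic forms do not share this property, so we construct a different test.

*Notation.* Write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the Lebesgue norm and inner product on the unit cube. The subscripts $P$ and $n$ refer instead to the law of $X$ and to an empirical measure. The Hölder norm $|g|_s$ is $\max_{i\le r}\|g^{(i)}\|_\infty$ plus the $(s-r)$-Hölder constant of $g^{(r)}$, where $r=\lceil s\rceil-1$. Covering numbers are denoted by $N(\delta,\mathcal F,\|\cdot\|)$. For a vector $k$ of nonnegative integers, $|k|=\sum_jk_j$ and $k^*=\max_jk_j$. We write $\lesssim$ for inequality up to a constant, and $\preceq$ when a power of $\log n$ is also allowed. Constants may depend on $d,\beta,\gamma,G$ and the bound $B$ below.

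## 2 Hypotheses of Interest

Fix $d\ge2$, $\beta>1$, $\gamma\ge1$ and $B\ge3$. The dependence between $W$ and $X$ must be restricted, since $W=Y$ always satisfies (2). We suppose that, for some probability measure $\pi$,
$$\Pr(W\in dw\mid X=x)=\frac{\prod_jg_j(x_j,w)}{q(x)}\,\pi(dw),\qquad q(x)=\int\prod_jg_j(x_j,w)\,\pi(dw).$$
This allows $W$ to be independent of $X$, to follow a multinomial logit with additive scores, or to be a factor given which the covariates are independent. It places no restriction on the law of $X$. Let $\mathcal M$ be the set of resulting regression functions on $[0,1]^d$,
$$m(x)=\frac1{q(x)}\int F_w\Big\{\sum_jf_j(x_j,w)\Big\}\prod_jg_j(x_j,w)\,\pi(dw),\tag{3}$$
where all functions are jointly measurable, $F_w:\mathbb R\to[0,1]$, $g_j\ge0$, $q\ge1/B$, and
$$|F_w|_\gamma\le B,\qquad |f_j(\cdot,w)|_\beta\le B,\qquad |g_j(\cdot,w)|_\beta\le B.$$

We measure the departure from (1) by
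$$\Delta(m)=\inf\{\|G(m)-a\|_2:\ a\text{ additive}\}.$$
The minimizer is obtained by marginal integration of $G(m)$ with uniform weights. With $m\in\mathcal M$ maintained, the hypotheses are
$$\mathbf H_0:\ \Delta(m)=0,\qquad\qquad \mathbf H(\rho):\ \Delta(m)\ge\rho .$$
Throughout,
$$\sigma=\min\Big\{\beta,\frac12+\frac{2\gamma-1}{2d}\Big\},\quad \tau=\min\Big\{\beta,\frac14+\frac{4\gamma-1-1/\beta}{4d}\Big\},\quad \rho_n=n^{-2\tau/(4\tau+1)}.\tag{4}$$
Note that $\sigma>1/2$ and $\tau>1/4$.

## 3 Estimation and Test Statistics

### 3.1 Estimation

Call $F\{\sum_jf_j(x_j)\}\prod_jg_j(x_j)$ an *atom* if $|F|_\gamma$, $|f_j|_\beta$ and $|g_j|_\beta$ are all at most one. Signs are unrestricted. Let $\mathcal K$ be the uniformly closed convex hull of the atoms. Its members are uniformly bounded and uniformly Lipschitz, and Lemma 1 in the appendix shows that $\mathcal M\subset C_0\mathcal K$ for a constant $C_0$. The unrestricted estimator $\widehat m$ is the least squares fit over $\{h\in C_0\mathcal K:0\le h\le1\}$.

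For the restricted estimator, let $\mathcal N$ consist of the functions $h$ with values in $[1/(2B),1-1/(2B)]$ such that $G(h)$ is additive with Lipschitz constant at most $C_1$, a sufficiently large constant. Take an $n^{-1/3}$-net of $\mathcal N$ in the supremum norm, with log-cardinality $O(n^{1/3})$. Let $\widetilde m$ be the least squares fit over this net.

### 3.2 Test Statistics

Split the data into three parts. To simplify notation each part has $n$ observations, which affects only constants.

From the first part compute $\widetilde m$ and $\widehat m$, truncate $\widehat m$ to $[1/B,1-1/B]$, and put $\zeta=G'(\widetilde m)$. Let $\mathcal S$ be the space of additive functions whose components are constant on each of $\lceil\sqrt n\rceil$ equal intervals. Within part $s=2,3$, regress $\zeta(X_i)\{Y_i-\widetilde m(X_i)\}$ on $\mathcal S$ by least squares. With residuals $\widehat u_i$, define for any function $e$
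$$S_s(e)=n^{-1}\sum_{i\in\text{part }s}\widehat u_i\,e(X_i).$$

We look for correlation with the residuals in one large space and in many small ones. Let $\mathcal P_{l,R}$ be the piecewise polynomials of degree less than $R$ in each variable, on the grid with $2^{l_j}$ equal intervals in direction $j$. This space has dimension $R^d2^{|l|}$. Put
$$2^{L_*}=n^{2/(4\tau+1)},\qquad \mathcal H=\sum_{|l|\le L_*}\mathcal P_{l,\lceil\log_2n\rceil},\qquad V=\mathcal S+\zeta\mathcal H+\operatorname{span}(\zeta\widetilde m).$$
Let $Q$ be the Lebesgue-orthogonal projection onto $V$. The large space $E_0$ is the orthogonal complement of $\mathcal S$ in $V$, and it receives the weight $H(E_0)=\log n$.

Lemma 3 constructs finite families $\mathcal E_{\nu k}$ of finite-dimensional spaces, indexed by $\nu\in\mathbb N_0$ and $k\in\mathbb N_0^d$ with $\nu,k^*\le\log_2n$. Roughly, each space either fixes the components and leaves the link free, or fixes the link and leaves one component free. The small spaces are $(I-Q)(\zeta E)$ for $E\in\mathcal E_{\nu k}$ with $d\nu+|k|>L_*$. Each receives the weight $H=\log n+\log\#\mathcal E_{\nu k}$.

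For every space $E$, large or small, take a Lebesgue-orthonormal basis $(\phi_r)$ and put $\widehat e_E=\sum_rS_2(\phi_r)\phi_r$. We reject $\mathbf H_0$ if
$$\Delta(\widehat m)>n^{-1/4}\quad\text{or}\quad S_3(\widehat e_E)>(1+\|\zeta\|_\infty)\sqrt{H(E)/n}\;\|\widehat e_E\|_n\ \text{ for some }E,\tag{5}$$
where the empirical norm uses the third part. Combining tests over weighted subspaces follows Baraud, Huet and Laurent (2003). Learning a direction on one subsample and testing it on another follows, among others, Lundborg, Kim, Shah and Samworth (2024).

## 4 Asymptotic Properties

### 4.1 Minimax Rates

ASSUMPTION A: (a) *The observations $(Y_i,X_i)\in[0,1]\times[0,1]^d$ are independent and identically distributed, with $m\in\mathcal M$.* (b) *$X$ has an unknown density with values in $[1/B,B]$.* (c) *$1/B\le m\le1-1/B$.* (d) *$G$ is twice continuously differentiable on $(0,1)$, with $G'>0$.*

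Heteroskedasticity is unrestricted, and the design density need not be smooth.

THEOREM 1. *Under Assumption A(a), uniformly over all laws of $X$,*
$$E\|\widehat m-m\|_P^2\lesssim n^{-2\sigma/(2\sigma+1)}.$$
*Conversely, every estimator has maximal risk at least $cn^{-2\sigma/(2\sigma+1)}$ for some $c>0$.*

THEOREM 2. *Suppose that Assumption A holds.*

(i) *There is a constant $C$ such that the rejection probability of (5) tends to zero uniformly over $\mathbf H_0$ and to one uniformly over $\mathbf H\{\rho_n(\log n)^C\}$.*

(ii) *For every $\epsilon>0$ there is $c>0$ such that, for all large $n$ and every test, the maximal error probabilities over $\mathbf H_0$ and $\mathbf H(c\rho_n)$ sum to at least $1-\epsilon$.*

Both lower bounds already hold when $X$ is uniform, $Y$ is binary, $W$ is independent of $X$, and every $F_w$ is a distribution function.

The one-dimensional exponents are retained exactly when
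$$\gamma\ge d\beta-\frac{d-1}2\quad\text{(estimation)},\qquad \gamma\ge d\beta-\frac{d-1-1/\beta}4\quad\text{(testing)}.$$
Between these thresholds, dimension affects testing but not estimation. Below the first, $\sigma$ does not depend on $\beta$, whereas $\tau$ does. Rougher components then cost nothing in the estimation rate, but they cost a power of $n$ in testing. The proof shows why: small distortions of one covariate can conceal the oscillations of a link.

REMARK. The test need not know the smoothness. Suppose that $(\beta,\gamma)\in[\beta_0,\beta_1]\times[1,\gamma_1]$ with $\beta_0>1$. Compute $\widehat m$ for $(\beta_0,1)$, and use in (5) the spaces for all points of a grid of mesh $1/\log n$. The constants in Lemmas 1–3 are uniform on this rectangle, and the number of families remains a power of $\log n$. Rounding $(\beta,\gamma)$ down to the grid changes $\rho_n$ by a bounded factor. The proof of Theorem 2(i) therefore applies unchanged.

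### 4.2 Comparison with Kernel Tests

The leading stochastic term of each of the four statistics ranked by Gozalo and Linton (1997) is a degenerate quadratic form in the errors. The next result covers every such form, whatever its kernel, weights or bandwidth, and supplies it with the null regression function.

THEOREM 3. *Let $X$ be uniform and $Y$ binary, and let A(d) hold. For symmetric square integrable functions $k_n$, put*
$$U_n=\sum_{i\ne j}k_n(X_i,X_j)(Y_i-\tfrac12)(Y_j-\tfrac12).$$
*Suppose that $\operatorname{var}(U_n)=1$ and $U_n\Rightarrow N(0,1)$ when $m\equiv1/2$. If $0<r_n=o(n^{-2\gamma/(4\gamma+d)})$, then $U_n\Rightarrow N(0,1)$ also along some sequence of alternatives in $\mathbf H(r_n)$ satisfying Assumption A.*

When $\gamma<d\beta$ we have $\tau>\gamma/d$, so these forms lose a power of $n$.

## 5 Numerical Illustration

The table evaluates the exponent $a$ in the rate $n^{-a}$ for $\beta=\gamma=2$. The case $d=4$ is the dimension of the migration data used by Gozalo and Linton.

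| $d$ | Estimation in $\mathcal M$ | Estimation with smoothness 2 only | Testing in $\mathcal M$ | Bound for quadratic forms |
|---|---|---|---|---|
| 2 | 0.357 | 0.333 | 0.405 | 0.400 |
| 4 | 0.318 | 0.250 | 0.362 | 0.333 |
| 10 | 0.283 | 0.143 | 0.311 | 0.222 |
| 20 | 0.267 | 0.083 | 0.285 | 0.143 |
| limit | 0.250 | 0 | 0.250 | 0 |

## 6 Conclusion

Under (3), heterogeneity destroys the additive form but preserves much of its statistical advantage. In every fixed dimension the regression function can be estimated, and a violation of (1) detected, faster than $n^{-1/4}$.

The results have three limitations. The bounds in Theorem 2 differ by a power of $\log n$. That power and all constants depend on $d$. Finally, the procedures serve to establish the rates: the test is conservative, and we do not claim that it or $\widehat m$ can be computed in polynomial time.

## 7 Appendix

We use without further comment the inequalities of Jackson and Bernstein for trigonometric polynomials, those of Dudley and Sudakov for Gaussian processes, and Assouad's lemma. We also use two facts about least squares, for responses and fitted functions with values in $[0,1]$.

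(LS1) Suppose that a convex class contains $m$ and satisfies $\log N(\delta,\cdot,\|\cdot\|_n)\lesssim\delta^{-r}$ for all empirical norms, where $0<r<2$. Then the squared $L_2(P)$ risk is $O(n^{-2/(2+r)})$ (Koltchinskii, 2011, Section 5.1).

(LS2) Over a finite class $\mathcal F$, the risk is at most $2\min_{h\in\mathcal F}\|h-m\|_P^2+C(1+\log\#\mathcal F)/n$ (Györfi, Kohler, Krzyżak and Walk, 2002, Theorem 7.1).

### 7.1 The structure of the mixtures

LEMMA 1. $\mathcal M\subset C_0\mathcal K$.

*Proof.* Let $\mathcal V$ be the closed convex hull of the products $\prod_jg_j(x_j)$ with $|g_j|_\beta\le1$. Then $\mathcal V\cdot\mathcal V\subset C\mathcal V$ and $\mathcal V\cdot\mathcal K\subset C\mathcal K$. After rescaling its ingredients, the integral in (3) lies in $C\mathcal K$. It thus suffices to prove that $1/q\in C\mathcal V$.

Consider a subcube $x^0+\eta[0,1]^d$. We have $|g_j(x_j^0+\eta\,\cdot\,,w)-g_j(x^0_j,w)|_\beta\lesssim\eta$. Changing one factor at a time gives $q(x^0+\eta\,\cdot)-q(x^0)\in C\eta\mathcal V$. Since $q(x^0)\ge1/B$, the geometric series shows that $1/q(x^0+\eta\,\cdot)\in C\mathcal V$ for a small fixed $\eta$. Now patch these representations together with a finite smooth partition of unity of product form, subordinate to such subcubes. ∎

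We next decompose an atom, using mixed differences in the manner of Smolyak (1963), but applied to the components inside the link.

Modify $F$ outside $[-d,d]$ so that it has period $4d$ and $|F|_\gamma\lesssim1$. Then $F=\sum_{\nu\ge0}\Phi_\nu$, where $\Phi_\nu$ is a trigonometric polynomial of degree at most $\omega=2^\nu$ and
$$\|\Phi_\nu^{(r)}\|_\infty\le C\omega^{r-\gamma}\quad\text{for all }r\ge0.\tag{6}$$
Fix $\nu$ and put $\ell=\lceil\nu/\beta\rceil\le\nu$. For $i\ge0$, let $f_j^i$ and $g_j^i$ be the piecewise Taylor approximations of degree $\lceil\beta\rceil-1$ on $2^{\ell+i}$ equal intervals. Then $u_j^i=(\omega f_j^i,g_j^i)$ is uniformly within $C2^{-\beta i}$ of $(\omega f_j,g_j)$. For $u_j=(t_j,z_j)\in\mathbb R^2$ put
$$\Psi(u_1,\dots,u_d)=\Phi_\nu\Big(\omega^{-1}\sum_jt_j\Big)\prod_jz_j .$$
For $k\in\mathbb N_0^d$ write $u^k=(u_1^{k_1},\dots,u_d^{k_d})$, and define the *block*
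$$b_{\nu k}=\sum_{S\subset\operatorname{supp}k}(-1)^{\#S}\,\Psi(u^{k-1_S}).\tag{7}$$
Let $\mathcal B_{\nu k}$ be the set of these blocks as the atom varies, and put
$$A_{\nu k}=2^{-\gamma\nu-\beta|k|},\qquad L=d\nu+|k|,\qquad l_j=\max(\nu,\ell+k_j).$$
Observe that $|l|\le L$.

LEMMA 2. (i) *$\|b_{\nu k}\|_\infty\lesssim A_{\nu k}$, and every atom is the uniformly convergent sum of its blocks.*

(ii) *$\log N(\eta A_{\nu k},\mathcal B_{\nu k},\|\cdot\|_\infty)\lesssim(\omega+2^{\ell+k^*})\log(2+1/\eta)$ for $\eta>0$.*

(iii) *For every integer $R\ge0$, each block is uniformly within $CA_{\nu k}2^{-R}$ of $\mathcal P_{l,R}$.*

*Proof.* For $j\in\operatorname{supp}k$ let $v_j=2^{\beta k_j}(u_j^{k_j}-u_j^{k_j-1})$, and otherwise let $v_j=0$. These functions are bounded. The fundamental theorem of calculus gives
$$\frac{b_{\nu k}}{A_{\nu k}}=\int_{[0,1]^d}\Big[\prod_{j\in\operatorname{supp}k}(v_j\cdot\nabla_j)\,\omega^\gamma\Psi\Big]\Big((u_j^{k_j}-s_j2^{-\beta k_j}v_j)_{j\le d}\Big)\,ds,\tag{8}$$
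where $\nabla_j$ is the gradient in $u_j$. By (6), the derivatives of $\omega^\gamma\Psi$ up to order $d+1$ are bounded when the $z_j$ are bounded. This gives the bound in (i). The sum of (7) over $k^*\le i$ telescopes to $\Psi(u_1^i,\dots,u_d^i)$, which converges to $\Phi_\nu(\sum_jf_j)\prod_jg_j$. Summing over $\nu$ proves (i).

By Bernstein's inequality, (8) is a Lipschitz function of $\omega^\gamma\Phi_\nu$, the $v_j$ and the $u_j^{k_j}$, all in the supremum norm. The first ranges over a bounded set of dimension $O(\omega)$. The others lie in spaces of dimension $O(2^{\ell+k^*})$, and the $v_j$ are bounded. Each $u_j^{k_j}$ is within a constant of $(\omega f_j,0)$, where $f_j$ is bounded and Lipschitz, so its possible values are covered by $e^{C\omega}$ balls of constant radius. The volume bound for covering numbers gives (ii).

For (iii), take a grid interval of length $2^{-l_j}\le1/\omega$. On it, $u_j^{k_j}$ and $v_j$ are polynomials of bounded degree and bounded oscillation. They therefore also have bounded oscillation on the concentric complex disc of radius $2^{-l_j}$. The function $\omega^\gamma\Phi_\nu(t/\omega)$ and its derivatives are bounded by $Ce^{|\operatorname{Im}t|}$. Hence, on each cell, (8) extends to a bounded holomorphic function on the product of these discs. The radii are twice the half-widths of the cell, so Cauchy's estimates give (iii). ∎

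LEMMA 3. *For $\nu,k^*\le\log_2n$ there is a finite family $\mathcal E_{\nu k}$ of linear spaces such that every member of $\mathcal B_{\nu k}$ is uniformly within $C/n$ of one of them. If $D$ is their largest dimension and $H=\log n+\log\#\mathcal E_{\nu k}$, then*
$$H+\sqrt{DH}\preceq\big(\omega^{1+1/\beta}2^{|k|}\big)^{1/2}.$$

*Proof.* A block is a signed sum of at most $2^d$ terms $\Phi_\nu(\sum_jf_j^{i_j})\prod_jg_j^{i_j}$, with $i_j\in\{k_j,k_j-1\}$. We construct spaces for each term and take their sums.

Suppose first that $2^{\ell+k^*}\le\omega$. Replace the $f_j^{i_j}$ and $g_j^{i_j}$ by members of $n^{-2}$-nets. By (6) the error is $O(1/n)$. For each choice of net points, let $\Phi_\nu$ range over all trigonometric polynomials of degree at most $\omega$. Then $D\lesssim\omega$ and $H\preceq2^{\ell+k^*}\le\omega$. The claim follows from $2^\ell\le2\omega^{1/\beta}$.

Otherwise, relabel so that $k_1\ge k_2\ge\cdots$. By Taylor's formula and (6), the term is within $O(1/n)$ of
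$$\sum_{r\le\log n}\frac{\{\omega(f_1^{i_1}-f_1^0)\}^r\,g_1^{i_1}}{r!}\ \times\ \omega^{-r}\Phi_\nu^{(r)}\Big(f_1^0+\sum_{j>1}f_j^{i_j}\Big)\prod_{j>1}g_j^{i_j}.$$
The first factor is bounded by $C^{r+1}/r!$. It is a piecewise polynomial in $x_1$ of degree $O(\log n)$ on $2^{\ell+k_1}$ intervals, and for each $r$ we let it range over all such functions. In the second factor, replace $\Phi_\nu$, $f_1^0$ and the functions with $j>1$ by members of $n^{-2}$-nets. By Bernstein's inequality the total error is $O(1/n)$. Now $D\preceq2^{\ell+k_1}$ and
$$H\preceq\omega+2^{\ell+k_2}\lesssim\min(2^{\ell+k_1},\,\omega2^{k_2}),$$
which again gives the claim. ∎

### 7.2 Upper bounds

**Proof of the upper bound in Theorem 1.** By Lemma 1 and (LS1), it suffices to show that, for every empirical norm and $0<\delta\le1$,
$$\log N(\delta,\mathcal K,\|\cdot\|_n)\lesssim\delta^{-1/\sigma}.\tag{9}$$
Put $\kappa=\sigma-1/2=\min\{\beta-1/2,(\gamma-1/2)/d\}>0$. To each pair $(\nu,k)$ attach the integer $t=|k|-(\ell+k^*-\nu)_+\ge0$. Since $\omega+2^{\ell+k^*}\asymp2^{\nu+|k|-t}$,
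$$A_{\nu k}(\omega+2^{\ell+k^*})^{1/2}\lesssim2^{-(\gamma-1/2)\nu-(\beta-1/2)|k|-t/2}\le2^{-\kappa L-t/2}.\tag{10}$$

There are $O\{(1+t)^d\}$ pairs with given $L$ and $t$. Indeed, if $\ell+k^*\le\nu$, then $|k|=t$, and $L$ determines $\nu$. Otherwise $t=(|k|-k^*)+(\nu-\ell)$. Since $\beta>1$, this gives $\nu\lesssim1+t$. It also bounds all coordinates of $k$ but one by $t$, and $L$ determines the remaining one.

Let $2^{L_0}=\delta^{-1/\sigma}$. For each pair put
$$L'=L+t/(4\kappa),\qquad R=\lceil(\kappa+1)(L_0-L')_+\rceil.$$
Let $V_0$ be the sum of the spaces $\mathcal P_{l,R}$ over the pairs with $L'<L_0$. Then
$$\dim V_0\lesssim\sum_t(1+t)^d2^{-t/(4\kappa)}\sum_{L:\,L'<L_0}R^d2^{L'}\lesssim2^{L_0}.$$

Let $Q_0$ be the $\|\cdot\|_n$-orthogonal projection onto $V_0$. Write $\mathcal W(\mathcal F)=E\sup_{h\in\mathcal F}|n^{-1/2}\sum_i\xi_ih(x_i)|$, with independent standard normal $\xi_i$. By Lemma 2, the class $(I-Q_0)\mathcal B_{\nu k}$ has radius $O(A_{\nu k}2^{-R})$ and obeys the entropy bound (ii) in the empirical norm. Dudley's inequality and (10) give
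$$\mathcal W\{(I-Q_0)\mathcal B_{\nu k}\}\lesssim2^{-\kappa L'-t/4}\,2^{-R}\sqrt{1+R}.$$
Taking closed convex hulls does not change $\mathcal W$. Summing over $L$ and then over $t$, we obtain $\mathcal W\{(I-Q_0)\mathcal K\}\lesssim2^{-\kappa L_0}$.

Consequently, for any $h_0\in\mathcal K$,
$$\mathcal W\{h-h_0:\ h\in\mathcal K,\ \|h-h_0\|_n\le2\delta\}\lesssim\delta2^{L_0/2}+2^{-\kappa L_0}=2\delta^{1-1/(2\sigma)}.$$
By Sudakov's inequality this set has a $\delta$-net of log-cardinality $O(\delta^{-1/\sigma})$. Thus $\log N(\delta)\le\log N(2\delta)+C\delta^{-1/\sigma}$, and iteration gives (9). ∎

**Proof of Theorem 2(i).** All statements are uniform over Assumption A, under which $\|\cdot\|_P\asymp\|\cdot\|_2$. Write $\Delta=\Delta(m)$. By Theorem 1 and $\sigma>1/2$,
$$|\Delta(\widehat m)-\Delta|\lesssim\|\widehat m-m\|_2=o_p(n^{-1/4}).$$
The first rule in (5) therefore has vanishing size, and it has power tending to one when $\Delta>2n^{-1/4}$. Assume from now on that $\Delta\le2n^{-1/4}$.

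*Step 1: linearization.* Write $G(m)=a+\lambda$, where $a$ is the additive projection. Both terms are Lipschitz, and $\|\lambda\|_2=\Delta$. A bounded Lipschitz function satisfies $\|h\|_\infty\lesssim\|h\|_2^{2/(d+2)}$. If it is also additive, the one-dimensional case applied to its components gives $\|h\|_\infty\lesssim\|h\|_2^{2/3}$.

In particular $\|\lambda\|_\infty\to0$, so $G^{-1}(a)\in\mathcal N$ for large $n$. By (LS2) and Markov's inequality, with probability tending to one,
$$\|\widetilde m-m\|_2\le\Delta\log n+n^{-3/10}.$$
We condition on a first subsample with this property. Put $\mu=\zeta(m-\widetilde m)$ and $h=a-G(\widetilde m)$. Then $\mu=\lambda+h+O(\lambda^2+h^2)$, and the two interpolation inequalities give
$$\|\lambda^2\|_2+\|h^2\|_2=o(\Delta)+O(n^{-1/2}).$$
Also, $h$ is within $O(n^{-1/2})$ of $\mathcal S$, and $\lambda$ is orthogonal to $\mathcal S$. Let $\psi$ be the residual of $\mu$ after $L_2(P)$ projection onto $\mathcal S$. It follows that
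$$c\Delta-Cn^{-1/2}\le\|\psi\|_P\le C(\Delta+n^{-1/2}).\tag{11}$$
Every $f\in\mathcal S$ satisfies $\|f\|_\infty\lesssim n^{1/4}\|f\|_2$. Since $\|\mu\|_2\lesssim n^{-1/4}\log n$, we also have $\|\psi\|_\infty\lesssim\log n$.

In either remaining subsample, let $\widehat\Pi$ be the empirical projection onto $\mathcal S$, and let $\varepsilon_i=\zeta(X_i)\{Y_i-m(X_i)\}$. Then
$$S_s(e)=\langle(I-\widehat\Pi)\psi,e\rangle_n+\langle\varepsilon,(I-\widehat\Pi)e\rangle_n.\tag{12}$$

*Step 2: size.* Under $\mathbf H_0$, (11) implies that $\|\psi\|_n^2\le(\log n)/n$ with probability tending to one. The first term in (12) is then at most $\sqrt{H/n}\,\|e\|_n$, for all $e$ and all weights $H$.

Condition on the second subsample and on the covariates of the third. By Hoeffding's inequality, the second term at $e=\widehat e_E$ exceeds $\|\zeta\|_\infty\sqrt{H/n}\,\|e\|_n$ with probability at most $\exp(-2H)$. The sum of these probabilities over all spaces is $\preceq n^{-2}$.

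*Step 3: some space carries the signal.* For each space in (5), define
$$t(E)=\sup\{\langle\psi,e\rangle_P:\ e\in E,\ \|e\|_2\le1\},\qquad\Gamma(E)=H(E)+\sqrt{H(E)\dim E}.$$
We claim that if $\Delta\ge\rho_n(\log n)^C$ with $C$ large, then some $E$ satisfies
$$t(E)^2\ge(\log n)^3\,\Gamma(E)/n.\tag{13}$$

Suppose that none does. Then $t(E_0)^2\preceq2^{L_*/2}/n=\rho_n^2$. For a small space with index $(\nu,k)$, Lemma 3 and $L>L_*$ give
$$A_{\nu k}\,t(E)\preceq n^{-1/2}\,2^{-\{\gamma-1/4-1/(4\beta)\}\nu-(\beta-1/4)|k|}\le n^{-1/2}\,2^{-(\tau-1/4)L_*}=\rho_n^2.\tag{14}$$

Decompose $\mu$ Lebesgue-orthogonally along $\mathcal S$, $E_0$ and $V^\perp$. The first part is $P$-orthogonal to $\psi$. The second has norm at most $\|\psi\|_2$, because $\mu-\psi\in\mathcal S$. The third is $(I-Q)(\zeta m)$. Hence
$$\|\psi\|_P^2=\langle\psi,\mu\rangle_P\le t(E_0)\|\psi\|_2+\langle\psi,(I-Q)(\zeta m)\rangle_P .$$
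For fixed $\psi$, the last term is a continuous linear functional evaluated at $m$. By Lemma 1 it is at most $C_0$ times the supremum of that functional over atoms. Expand an atom into blocks.

- The blocks with $\max(\nu,k^*)>\log_2n$ have total supremum norm $O(1/n)$.
- Each other block with $L\le L_*$ is within $C/n$ of $\mathcal H$ by Lemma 2(iii), and $I-Q$ annihilates $\zeta\mathcal H$.
- Each remaining block contributes at most $CA_{\nu k}t(E)+C\|\psi\|_2/n$ for some small space $E$ with its index, by Lemmas 2(i) and 3.

There are $O\{(\log n)^{d+1}\}$ blocks of the last two kinds. By (14), $\|\psi\|_P^2\preceq\rho_n\|\psi\|_P+\rho_n^2$, and so $\|\psi\|_P\preceq\rho_n$. For large $C$ this contradicts (11).

*Step 4: power.* Let $(\chi_r)$ be an $L_2(P)$-orthonormal basis of $\mathcal S$, so that $\sum_r\chi_r^2\lesssim\sqrt n$. By the matrix Chernoff bound (Tropp, 2012), its empirical Gram matrix has an eigenvalue below $1/2$ with probability at most $C\sqrt n\exp(-c\sqrt n)$. Moreover,
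$$E\sum_r\langle\psi,\chi_r\rangle_n^2\lesssim n^{-1/2}\|\psi\|_P^2\lesssim1/n.$$
Put $\epsilon_n=n^{-1/2}\log n$. The event $\Omega_s=\{\|\widehat\Pi\psi\|_n\le\epsilon_n\}$ thus has probability tending to one. From (12) and $\|\psi\|_\infty\lesssim\log n$, for every fixed $e$,
$$E\big[\{S_s(e)-\langle\psi,e\rangle_P\}^2;\,\Omega_s\big]\lesssim\epsilon_n^2\|e\|_2^2.\tag{15}$$

Take $E$ satisfying (13); this choice does not depend on the last two subsamples. Write $t=t(E)$, $D=\dim E$ and $H=H(E)$, and let $e_0$ attain the supremum defining $t$. By (15) for the second subsample,
$$\langle\psi,\widehat e_E\rangle_P=tS_2(e_0)=t^2+O_p(t\epsilon_n),\qquad\|\widehat e_E\|_2=O_p(t+\epsilon_n\sqrt D).$$
Now apply (15) to the third subsample, in which also $\|\widehat e_E\|_n=O_p(\|\widehat e_E\|_2)$. The statistic $S_3(\widehat e_E)$ minus its threshold equals
$$t^2+O_p\{\epsilon_n\sqrt H\,(t+\epsilon_n\sqrt D)\}=t^2\{1+o_p(1)\},$$
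by (13). The test therefore rejects with probability tending to one. ∎

### 7.3 Lower bounds

From here on, $X$ is uniform and $Y$ is binary. For a fixed constant $C$, let $\mathcal R$ be the convex hull of the functions $T\{\sum_jf_j(x_j)\}$ with $|T|_\gamma\le C$ and $|f_j|_\beta\le C$. There is $c_0>0$ such that
$$m_\lambda=\tfrac12+c_0\lambda\ \text{ lies in }\mathcal M\text{ and satisfies A(c), for all }\lambda\in\mathcal R.\tag{16}$$
To see this, rescale so that $|f_j|_\beta\le1$, and cut $T$ off smoothly outside $[-d,d]$. Let $\Lambda$ be a centred logistic distribution function whose scale is so large that $|\Lambda|_\gamma\le2$. For small $c_0$, the function $\Lambda+2c_0T$ is a distribution function of norm at most 3, and
$$\tfrac12(\Lambda+2c_0T)(s)+\tfrac12\Lambda(-s)=\tfrac12+c_0T(s).$$
This proves (16), with $W$ independent of $X$. By Taylor's formula, if $\|\lambda\|_\infty\to0$ and the additive projection of $\lambda$ has norm $o(\|\lambda\|_2)$, then
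$$\Delta(m_\lambda)\asymp\|\lambda\|_2.\tag{17}$$

For a large integer $M$, let $K(t)=\{\sin(\pi Mt)/(M\sin\pi t)\}^2$ be the normalized Fejér kernel, and put
$$p_r(t)=\cos(4\pi Mt)\,K(t-r/M),\qquad0\le r<M.$$
Any combination $T=\sum_rc_rp_r$ has Fourier frequencies in $M<|q|<3M$, and
$$\|T\|_\infty\le\max_r|c_r|,\qquad|M^{-\gamma}T|_\gamma\lesssim\max_r|c_r|,\qquad\|T\|_2^2\asymp M^{-1}\sum_rc_r^2.\tag{18}$$
The first bound holds because the translates of $K$ are nonnegative and sum to one. The second follows from Bernstein's inequality. For the third, $\|T\|_2^2=\|U\|_2^2/2$ with $U=\sum_rc_rK(\cdot-r/M)$, and Jensen's inequality gives $\|U\|_2^2\le M^{-1}\sum_rc_r^2$. Conversely, $U(r/M)=c_r$, and each residue class modulo $M$ contains at most two frequencies of $U$. Hence $M^{-1}\sum_rc_r^2\le2\|U\|_2^2$.

**Proof of the lower bound in Theorem 1.** Suppose that functions $\lambda_\xi\in\mathcal R$, $\xi\in\{\pm1\}^N$, satisfy
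$$\|\lambda_\xi-\lambda_{\xi'}\|_2^2\asymp N^{-2s-1}\,\#\{i:\xi_i\ne\xi_i'\}.\tag{19}$$
With $N\asymp n^{1/(2s+1)}$, neighbouring sample laws have bounded Kullback–Leibler divergence. Assouad's lemma then gives the lower bound $cn^{-2s/(2s+1)}$. For $s=\beta$, take $\lambda_\xi=N^{-\beta}\sum_{h=0}^{N-1}\xi_h\varphi(Nx_1-h)$, where $\varphi$ is a smooth bump supported in $(0,1)$.

For the other exponent, write $x=(x',x_d)$, let $a$ range over $\{0,\dots,M-1\}^{d-1}$, and put
$$\lambda_\xi(x)=M^{-\gamma-(d-1)}\sum_aT_a(x_d+a\cdot x'/M),\qquad T_a=\sum_r\xi_{ar}p_r.$$
By (18), $\lambda_\xi\in\mathcal R$. Apply Parseval's identity in $x_d$. At frequency $q$, the substitution $y=qx'/M$ maps the unit cube onto a cube with side between 1 and 3. For all real coefficients we therefore have
$$\|\lambda_\xi\|_2^2\asymp M^{-2\gamma-2(d-1)}\sum_a\|T_a\|_2^2\asymp M^{-2\gamma-2d+1}\sum_{a,r}\xi_{ar}^2.$$
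This is (19) with $N=M^d$ and $s=1/2+(2\gamma-1)/(2d)$. ∎

**Proof of Theorem 2(ii).** We compare $m\equiv1/2$ with a random $m_\lambda$, by Ingster's second moment method. Let $\lambda'$ be an independent copy of $\lambda$. The inner product of the two likelihood ratios is
$$(1+4c_0^2\langle\lambda,\lambda'\rangle)^n\le\exp(4c_0^2n\langle\lambda,\lambda'\rangle).$$
It suffices to construct, for each $\epsilon>0$, a prior for which the right side has expectation at most $1+\epsilon^2$, while $\lambda\in\mathcal R$ and $\Delta(m_\lambda)\ge c\rho_n$ with probability tending to one. Conditioning on that event multiplies the bound by $1+o(1)$. The total variation distance is then less than $\epsilon$ for large $n$.

If $\tau=\beta$, take independent signs $\varepsilon_h$, a bump with $\int\varphi=0$, and
$$\lambda=M^{-\beta}(x_2-\tfrac12)\sum_{h=0}^{M-1}\varepsilon_h\varphi(Mx_1-h).$$
The identity $4uv=(u+v)^2-(u-v)^2$ shows that $\lambda\in\mathcal R$. Its additive projection vanishes, so $\Delta(m_\lambda)\asymp M^{-\beta}$. The expectation is at most $\exp(Cn^2M^{-4\beta-1})$. Take $M$ to be a large multiple of $n^{2/(4\beta+1)}$.

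Now let $\tau=1/4+(4\gamma-1-1/\beta)/(4d)$.

*The prior.* Put $J=\lfloor M^{1/\beta}\rfloor$ and $\varphi_h(x_1)=\varphi(Jx_1-h)$ for $0\le h<J$, where $\varphi$ is now a nonzero bump with $0\le\varphi\le1/12$. Let $a$ range over $\{0,\dots,\lfloor M/J\rfloor-1\}\times\{0,\dots,M-1\}^{d-2}$. This set has $N\asymp M^{d-1}/J$ elements, and $N\to\infty$. Define
$$s_a(x)=x_d+\frac1M\Big(Ja_1x_1+\sum_{1<j<d}a_jx_j\Big).$$
Take independent random signs $\varepsilon_{ah}$ and $\xi_{ar}$, and independent Bernoulli variables $\eta_a$ with mean $N^{-1/2}$. Put $T_a=\sum_r\xi_{ar}p_r$ and $v_a=M^{-1}\sum_h\varepsilon_{ah}\varphi_h$, and let
$$U_a=\tfrac12\{T_a(s_a+v_a)-T_a(s_a-v_a)\},\qquad\lambda=M^{-\gamma}N^{-1/2}\sum_a\eta_aU_a.$$
We have $|v_a|_\beta\lesssim J^\beta/M\le1$. With probability tending to one, $\sqrt N/2\le\sum_a\eta_a\le2\sqrt N$. In that case $\lambda\in\mathcal R$ and $\|\lambda\|_\infty\le2M^{-\gamma}$.

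The bumps have disjoint supports, and $U_a$ is odd in $v_a$. Therefore
$$U_a=\sum_{h,r}\varepsilon_{ah}\xi_{ar}u_{ahr},\qquad u_{ahr}=\tfrac12\{p_r(s_a+\varphi_h/M)-p_r(s_a-\varphi_h/M)\}.$$
Each selected direction thus carries a $J\times M$ coefficient matrix of rank one. In terms of Fourier coefficients,
$$u_{ahr}=\mathrm i\sum_q\widehat p_r(q)\sin(2\pi q\varphi_h/M)\,e^{2\pi\mathrm iqs_a}.$$
On each strip $h/J\le x_1\le(h+1)/J$, apply Parseval's identity in $x_d$ and bound the sine by one. Then substitute $y_1=qJx_1/M$, and $y_j=qx_j/M$ for $1<j<d$. Each new variable ranges over an interval with length between 1 and 3. With (18) this gives, for all real coefficients,
$$\Big\|\sum c_{ahr}u_{ahr}\Big\|_2^2\lesssim(JM)^{-1}\sum c_{ahr}^2.\tag{20}$$
For a single $a$, the same calculation with $\sin^2(2\pi q\varphi_h/M)\ge16\varphi_h^2$ gives $\|U_a\|_2^2\gtrsim1$.

Write $\lambda=\mathcal Lc$, where $c_{ahr}=\eta_a\varepsilon_{ah}\xi_{ar}$ and $\mathcal L$ is linear. By (20), $\|\mathcal L\|^2\lesssim M^{-2\gamma}/(NJM)$. The coordinates of $c$ are centred and uncorrelated with variance $N^{-1/2}$, and they are independent across $a$.

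*Separation.* The Gram matrix of the $u_{ahr}$ has order $NJM$ and operator norm $O\{1/(JM)\}$. Its squared Frobenius norm is therefore $O\{N/(JM)\}$, and
$$E\Big(\sum_{a\ne b}\eta_a\eta_b\langle U_a,U_b\rangle\Big)^2\lesssim\frac1{JM}\to0.$$
The diagonal terms sum to at least a multiple of $\sqrt N$. So, with probability tending to one,
$$\|\lambda\|_2^2\gtrsim M^{-2\gamma}N^{-1/2}\asymp M^{-2d\tau}.$$
Since $\int\lambda\,dx_d=0$, the additive projection of $\lambda$ is a trigonometric polynomial in $x_d$ of degree less than $3M$. Its expected squared norm is at most $6M\|\mathcal L\|^2N^{-1/2}=o(M^{-2d\tau})$. By (17), $\Delta(m_\lambda)\gtrsim M^{-d\tau}$ with probability tending to one.

*Second moment.* For every integer $p\ge0$,
$$E\langle\mathcal Lc,\mathcal Lc'\rangle^p=\|\mathcal L^{\otimes p}Ec^{\otimes p}\|^2\le\|\mathcal L\|^{2p}\,E(c\cdot c')^p.$$
Put $z=4c_0^2n\|\mathcal L\|^2$, and let $Z_J$ and $Z_M$ be independent sums of $J$ and $M$ random signs. If $z^2JM<1$, then $Ee^{zZ_JZ_M}\le Ee^{z^2JZ_M^2/2}\le(1-z^2JM)^{-1/2}$. Hence
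$$Ee^{4c_0^2n\langle\lambda,\lambda'\rangle}\le Ee^{z\,c\cdot c'}=\Big\{1+\frac{Ee^{zZ_JZ_M}-1}N\Big\}^N\le\exp\{(1-z^2JM)^{-1/2}-1\}.$$
Finally,
$$z^2JM\lesssim n^2M^{-(4\gamma+2d-1-1/\beta)}=n^2M^{-d(4\tau+1)}.$$
Taking $M^d$ to be a large multiple of $n^{2/(4\tau+1)}$ makes the expectation at most $1+\epsilon^2$, and gives $M^{-d\tau}\asymp\rho_n$. ∎

**Proof of Theorem 3.** The variance condition gives $\|k_n\|_2\asymp1/n$. For $a\in\{1,\dots,M\}^d$ let $\theta_a=\delta\cos(2\pi a\cdot x)$, where $\delta=c_0M^{-\gamma}$. This is a function of the index $a\cdot x/M$, and it is orthogonal to all additive functions. By (16) and (17), $1/2+\theta_a\in\mathcal M$ and $\Delta(1/2+\theta_a)\asymp\delta$. Choose $M$ so that $\Delta\ge r_n$ and $\delta\asymp r_n$.

Regard $k_n$ as an integral operator. The $\theta_a$ are orthogonal, so one of them, say $\theta$, satisfies $\|k_n\theta\|_2^2\lesssim\delta^2n^{-2}M^{-d}$. Couple the null and the alternative by $Y_i=1\{V_i\le m(X_i)\}$, with common covariates and common independent uniform variables $V_i$.

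The difference between the two versions of $U_n$ is a $U$-statistic. Its kernel has mean $\langle\theta,k_n\theta\rangle$ and second moment $O(\delta\|k_n\|_2^2)$. Its conditional mean given one observation is bounded by $|k_n\theta(X_i)|$. By Hoeffding's decomposition, the mean square of the difference is at most a constant times
$$n^4\langle\theta,k_n\theta\rangle^2+n^3\|k_n\theta\|_2^2+n^2\delta\|k_n\|_2^2\lesssim\frac{n^2\delta^4}{M^d}+\frac{n\delta^2}{M^d}+\delta.$$
This tends to zero because $\delta=o(n^{-2\gamma/(4\gamma+d)})$. ∎

## References

Abramovich, F., I. De Feis and T. Sapatinas (2009): "Optimal testing for additivity in multiple nonparametric regression," *Annals of the Institute of Statistical Mathematics* **61**, 691–714.

Baraud, Y., S. Huet and B. Laurent (2003): "Adaptive tests of linear hypotheses by model selection," *Annals of Statistics* **31**, 225–251.

Carl, B., I. Kyrezi and A. Pajor (1999): "Metric entropy of convex hulls in Banach spaces," *Journal of the London Mathematical Society* **60**, 871–896.

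Gozalo, P., and O. Linton (1997): "Testing additivity in generalized nonparametric regression models," Cowles Foundation Discussion Paper 1106 (1995, revised 1997).

Guerre, E., and P. Lavergne (2002): "Optimal minimax rates for nonparametric specification testing in regression models," *Econometric Theory* **18**, 1139–1171.

Györfi, L., M. Kohler, A. Krzyżak and H. Walk (2002): *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Horowitz, J.L., and E. Mammen (2007): "Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions," *Annals of Statistics* **35**, 2589–2619.

Ingster, Yu.I. (1993): "Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III," *Mathematical Methods of Statistics* **2**.

Koltchinskii, V. (2011): *Oracle Inequalities in Empirical Risk Minimization and Sparse Recovery Problems*. Springer.

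Lin, Y. (2000): "Tensor product space ANOVA models," *Annals of Statistics* **28**, 734–755.

Liu, W., E. Chatzi and Z. Lai (2025): "On the rate of convergence of Kolmogorov–Arnold network regression estimators," arXiv:2509.19830.

Lundborg, A.R., I. Kim, R.D. Shah and R.J. Samworth (2024): "The projected covariance measure for assumption-lean variable significance testing," *Annals of Statistics* **52**, 2851–2878.

McFadden, D., and K. Train (2000): "Mixed MNL models for discrete response," *Journal of Applied Econometrics* **15**, 447–470.

Parhi, R., and R.D. Nowak (2023): "Near-minimax optimal estimation with shallow ReLU neural networks," *IEEE Transactions on Information Theory* **69**, 1125–1140.

Petrushev, P.P. (1998): "Approximation by ridge functions and neural networks," *SIAM Journal on Mathematical Analysis* **30**, 155–189.

Schmidt-Hieber, J. (2020): "Nonparametric regression using deep neural networks with ReLU activation function," *Annals of Statistics* **48**, 1875–1897.

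Siegel, J.W., and J. Xu (2024): "Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks," *Foundations of Computational Mathematics* **24**, 481–537.

Smolyak, S.A. (1963): "Quadrature and interpolation formulas for tensor products of certain classes of functions," *Soviet Mathematics Doklady* **4**, 240–243.

Stone, C.J. (1986): "The dimensionality reduction principle for generalized additive models," *Annals of Statistics* **14**, 590–606.

Tropp, J.A. (2012): "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics* **12**, 389–434.
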